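# The Sample Size Cost of Optimal Weights in Sequential Monte Carlo Redistricting

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Sequential Monte Carlo (gSMC) algorithm of O'Sullivan, Imai, and McCartan (2026) samples redistricting plans using weights of minimum variance. We ask whether these weights reduce the number $N$ of particles needed for a map with $D$ districts, and show that they can increase it exponentially. First, on a family of planar maps, $O(\sqrt D)$ particles suffice with simple weights, whereas the minimum-variance weights require $e^{\Theta(D)}$. Second, on the same maps, adding $m$ Markov chain Monte Carlo (MCMC) moves per stage brings the required value of $\log N$ to order $D/(m+1)^2$, up to an additive $O(\log D)$. Finally, on square grids with any fixed district size, gSMC with district-only splits and no moves is unlikely to return any plan unless $N$ is exponential in $D$. All three lower bounds follow from one inequality for particle systems whose weights change slowly along lines of descent.

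***Keywords*** redistricting simulation • Sequential Monte Carlo • backward kernels • sample complexity

## 1 Introduction

Sequential Monte Carlo (SMC) is a standard way to generate the alternative plans against which an enacted map is judged (McCartan and Imai, 2023). It builds $N$ plans in parallel, one split at a time, and resamples them after every split. O'Sullivan et al. (2026) generalized this method and proved consistency for a fixed map as $N\to\infty$. One of their main contributions is a closed form for the backward kernel that minimizes the variance of the weights at each stage. This kernel is usually regarded as an intractable ideal (Del Moral et al., 2006; Dai et al., 2022).

In this paper, we ask whether attaining this ideal lowers the required sample size. We find that it can do the opposite. The optimal weight averages over all splits made so far, so an individual split barely changes it. The correction for that split is spread over the remaining stages, and a population of moderate size cannot retain enough diversity to carry it out.

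First, we give planar maps on which the uniform backward kernel needs $O(\sqrt D)$ particles and the optimal kernel needs $e^{\Theta(D)}$. The proposals and intermediate targets are identical in the two samplers. It is known that locally optimal choices can increase the asymptotic variance of a particle filter (Johansen and Doucet, 2008), but we know of no earlier exponential separation for this kernel. The familiar exponential bounds for importance sampling come from degenerate weights (Bengtsson et al., 2008; Chatterjee and Diaconis, 2018). In our example the effective sample size never falls below $8N/9$.

Second, we determine on these maps how particles trade against merge–split moves, a question raised by O'Sullivan et al. (2026, Appendices C and E). Polynomially many particles suffice if and only if the number of moves per stage is at least of order $\sqrt{D/\log D}$. By comparison, the general bound of Marion et al. (2018) asks for a mixing time at each stage, which here is at least of order $D$.

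Finally, we prove an exponential lower bound on a broad class of maps that includes square grids. To our knowledge, these are the first superpolynomial lower bounds for SMC redistricting. The closest work is that of Cannon, DeFord, and Duchin (2024), who use the Wright–Fisher model to quantify the repetition of districts within a sample. Our bounds concern the distribution of each single plan, so pooling independent runs does not avoid them. Exponential bounds for recombination chains are known on certain subgraphs of the grid (Charikar et al., 2022). For fixed $D$, grids can be sampled in polynomial time (Cannon, Pegden, and Tucker-Foltz, 2024).

## 2 The Problem Formulation

### 2.1 Setup

A map is a connected graph $G=(V,E)$ with a population at each vertex. A *region* is a connected induced subgraph together with a number of seats $s$. It is *balanced* if its population lies in $[sP^-,sP^+]$, where $P^\pm=(1\pm\delta)\,\mathrm{pop}(V)/D$ and $0\le\delta<1$. A region is a *district* if $s=1$ and a *multidistrict* otherwise.

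We index stages by the number of splits $t=0,\dots,n$, where $n=D-1$. A partial plan $\xi$ at stage $t$ partitions $G$ into $t+1$ balanced regions $G_k$ with $D$ seats in total. The *any-valid* schedule allows all such plans, while the *district-only* schedule allows at most one multidistrict. We use the default targets
$$\pi_t(\xi)\propto\gamma_t(\xi)=\prod_k\tau(G_k),\qquad \pi=\pi_n,$$
where $\tau$ counts spanning trees.

### 2.2 The gSMC Algorithm

We recall the algorithm from O'Sullivan et al. (2026, Section 3 and Appendix A). The forward kernel $M$ selects a multidistrict with probability $\varphi$, draws a new uniform spanning tree on it, and cuts one edge. There are three sampling spaces.

- In *graph space*, each balanced cut is chosen with probability $1/\mathcal K$, where $\mathcal K$ bounds the number of balanced cuts at that stage.
- In *forest space*, a balanced cut is chosen uniformly if one exists, and the two resulting trees are stored.
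- In *linking edge space*, the cut edge is also stored, as a *link*. The links form a spanning tree of the multigraph $G/\xi$ obtained by contracting each region.

In the last two spaces, $\gamma_t(\xi)$ is divided equally among the states representing $\xi$.

A backward kernel $B$ assigns the step $\xi'\to\xi$ the weight $\gamma_t(\xi)B(\xi'\mid\xi)/[\gamma_{t-1}(\xi')M(\xi\mid\xi')]$. The optimal kernel is $B(\xi'\mid\xi)\propto\gamma_{t-1}(\xi')M(\xi\mid\xi')$. It yields the *optimal weights*
$$w_t=\Big(\sum_e\varphi_e\,\beta_e/b_e\Big)^{-1}.\tag{1}$$
The sum is over edges $e$ between two regions that the schedule allows to be merged, and only over links in linking edge space. Here $\varphi_e$ is the probability of selecting the merged region. In graph space $b_e=\mathcal K$. Otherwise $b_e$ counts the balanced cuts of the tree formed by joining the two stored trees with $e$. Lastly, $\beta_e=1$, except in linking edge space, where $1/\beta_e$ is the effective resistance of $e$ in $G/\xi$. By Kirchhoff's formula, this agrees with the ratio of tree counts in the original statement.

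To create a particle, gSMC draws a parent in proportion to its weight and proposes a split, repeating both draws until the split is balanced. The run *halts* without output if no parent can be split.

The hybrid algorithm then applies $m$ moves to each particle and leaves its weight unchanged. A move merges a uniformly chosen pair of adjacent (or linked) regions, splits the union again, and applies a Metropolis–Hastings correction. We count attempted moves.

### 2.3 Sampling Error

Let $a_t(x)$ be the probability that a proposal from state $x$ is balanced. Let $Q_t(x,\cdot)$ be the law of the new state given this event. When $m>0$, a state records the plan both before and after the moves. Define the *fitness* by $g_t=w_ta_t$ for $t<n$ and $g_n=w_n$, with $w_0=1$.

Each new particle then independently chooses a parent in proportion to $g_t$ and takes one step of $Q_t$. We write $Q$ for the Markov chain with these kernels, which is splitting without any weights. The definition of the weights gives
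$$\mathbb E_Q\Big[w_t\,\mathbf 1\{\xi_t=\xi\}\prod_{u<t}g_u\Big]=\gamma_t(\xi)/\tau(G).\tag{2}$$

Draw one final particle in proportion to its weight. We define $\mathrm{err}(N)$ as the total variation distance between $\pi$ and the law of this plan, with halting counted as a separate outcome. It measures the largest bias in estimating the probability of an event.

## 3 The Weak Selection Inequality

Our main tool bounds how much resampling can raise the probability of an event that is rare under $Q$. It only compares particles with a recent common ancestor. Other particles may have very different weights.

**Theorem 3.1 (Weak Selection).** *Fix the $N$ particles at stage $t_0$, stages $t_0<\dots<t_k$, and numbers $\varepsilon_t\ge0$. Call two particles at a stage $t\in[t_j,t_{j+1})$ relatives if they have the same ancestor at stage $t_j$. Let $\mathcal E$ be the event that, at every stage $t\in[t_0,t_k)$, all fitnesses are positive and those of relatives differ by a factor of at most $e^{\varepsilon_t}$.*

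*Let $A$ be a set of paths from stage $t_0$ to stage $t_k$ that has $Q$-probability at most $p$ from each initial particle. Then*
$$\mathbb P\big(\mathcal E,\ \text{some particle at stage }t_k\text{ has its ancestral path in }A\big)\le N^{k+1}\exp\Big(\sum_{t_0\le t<t_k}\varepsilon_t\Big)\,p.$$

The proof is in Appendix A.1. In our applications, one split changes the optimal log weight by about $1/D$. With a large constant number of time blocks, the exponential factor is therefore $e^{\varepsilon D}$ for a small $\varepsilon$. An event of $Q$-probability $e^{-cD}$ then stays unlikely unless $N$ is exponential, even if it is typical under $\pi$.

## 4 Main Results

### 4.1 Optimal versus Uniform Backward Kernels

Take any tree on $D$ vertices, called *towns*, each with population one. Replace every edge $uv$ by a *connector* with three unpopulated vertices $z,z',z''$ and the five edges
$$uz,\quad zz',\quad zz'',\quad z'v,\quad z''v.$$
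Require exact balance. We call the resulting planar graph a *town map*. Our results hold in each of two configurations.

1. The tree is arbitrary. We use any-valid splits, $\varphi\propto s-1$, and forest or linking edge space. If the tree is a path, the map has maximum degree three.
2. The tree is a star. We use either schedule, any $\varphi$, and any sampling space, with $\mathcal K$ equal to the number of balanced cuts.

The *uniform* backward kernel merges a uniformly chosen pair of adjacent regions. On the star it is the kernel of the "Original SMC" baseline in O'Sullivan et al. (2026, Appendix E).

**Theorem 4.1 (Exponential Separation).** *There is an absolute constant $c>0$ such that, on every town map and without MCMC moves,*
$$\mathrm{err}(N)\le \sqrt D/N\quad\text{with the uniform kernel,}$$
$$\mathrm{err}(N)\ge1-3DN^2e^{-cD}\quad\text{with the optimal kernel.}$$

The optimal weights on these maps differ by at most a factor of two (Lemma A.2). Hence the effective sample size $(\sum_i w^{(i)})^2/\sum_i(w^{(i)})^2$ is always at least $8N/9$, and gives no warning of the failure.

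### 4.2 Trading Particles for MCMC Moves

**Theorem 4.2 (Particles versus Moves).** *There are absolute constants $c,C>0$ such that the following hold on every town map, with optimal weights and $m\ge0$ moves per stage.*

1. *For every $N$, $\ \mathrm{err}(N)\ge1-3DN^2\exp\{-cD/(m+1)^2\}$.*
2. *If $N\ge D^C\exp\{CD/(m+1)^2\}$, then $\mathrm{err}(N)\le3/D$.*
3. *Let $m$ be fixed, $D\to\infty$, and $\log N=o(D)$. With probability tending to one, every sampled plan cuts*
$$\Big(\frac32+\frac1{4m+6}+o(1)\Big)D$$
*edges. A plan drawn from $\pi$ cuts $(3/2+o(1))D$ edges.*

Both theorems are proved in Appendix A.2. Part 3 includes the case $N=1$, in which the weights play no role. Thus, to first order, a subexponential sample removes none of the proposal's bias in edge-cut compactness.

### 4.3 Halting on Grids

O'Sullivan et al. (2026) report that runs on large maps often become stuck, although the probability of this vanishes as $N\to\infty$. We now determine how large $N$ must be under the district-only schedule.

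Call a connected vertex set *admissible* if its population lies in $[P^-,P^+]$. A *trap* is a connected vertex set $\Lambda$ together with disjoint admissible sets $P_1,\dots,P_k$ such that:

- each $P_j$ and all of its neighbors lie in $\Lambda$;
- $\Lambda\setminus(P_1\cup\dots\cup P_j)$ is nonempty and connected for each $j$;
- no complete balanced plan has all of $P_1,\dots,P_k$ as districts.

**Theorem 4.3 (Halting).** *For each $L\ge2$ there are $c,C>0$ with the following property. Suppose that $G$ has a complete balanced plan, its degrees are at most $L$, and its admissible sets have at most $L$ vertices. Suppose also that it has at least $D/L$ disjoint traps of at most $L$ vertices each. Run gSMC with district-only splits, optimal weights, and no moves, in any of the three sampling spaces. Then*
$$\mathbb P(\text{the run returns a plan})\le(2N)^Ce^{-cD},\qquad \mathrm{err}(N)\le e^{CD}/\sqrt N.$$

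**Corollary 4.1 (Square Grids).** *Fix integers $q\ge2$ and $0\le d\le(q-2)/3$. On a square grid with $qD$ vertices of unit population and bounds $P^\pm=q\pm d$, the number of particles that this sampler needs to finish with probability $1/2$ is $e^{\Theta(D)}$ as $D\to\infty$.*

The proofs are in Appendix A.3. The corollary allows tolerances approaching one third, so the failure is not caused by exact balance. The mechanism resembles Muller's ratchet, in which weak selection cannot preserve a class free of harmful mutations (Haigh, 1978).

## 5 Conclusion

We have shown that minimizing the variance of the weights at each stage can raise the required sample size from $O(\sqrt D)$ to exponential. A backward kernel should therefore be judged also by how soon it corrects each split.

Our results are asymptotic in $D$, and we have not optimized the constants. They are consistent with the gains that O'Sullivan et al. (2026) observe on maps of moderate size. The trade-off in Theorem 4.2 is proved only for town maps. On grids, we do not treat any-valid splits, hierarchical sampling, or MCMC moves, and we do not claim that the uniform kernel avoids halting.

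## References

Bengtsson, T., Bickel, P., and Li, B. (2008). Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. *IMS Collections* 2.

Cannon, S., DeFord, D., and Duchin, M. (2024). Repetition effects in a Sequential Monte Carlo sampler. arXiv:2409.19017.

Cannon, S., Pegden, W., and Tucker-Foltz, J. (2024). Sampling balanced forests of grids in polynomial time. *STOC*.

Charikar, M., Liu, P., Liu, T., and Vuong, T.-D. (2022). On the complexity of sampling redistricting plans. arXiv:2206.04883.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Dai, C., Heng, J., Jacob, P. E., and Whiteley, N. (2022). An invitation to sequential Monte Carlo samplers. *J. Amer. Statist. Assoc.* 117.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Del Moral, P., Doucet, A., and Jasra, A. (2006). Sequential Monte Carlo samplers. *J. R. Stat. Soc. B* 68.

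Feder, T. and Mihail, M. (1992). Balanced matroids. *STOC*.

Haigh, J. (1978). The accumulation of deleterious genes in a population: Muller's ratchet. *Theor. Popul. Biol.* 14.

Johansen, A. M. and Doucet, A. (2008). A note on auxiliary particle filters. *Statist. Probab. Lett.* 78.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Marion, J., Mathews, J., and Schmidler, S. C. (2018). Finite sample complexity of sequential Monte Carlo estimators. arXiv:1803.09365.

McCartan, C. and Imai, K. (2023). Sequential Monte Carlo for sampling balanced and compact redistricting plans. *Ann. Appl. Stat.* 17.

O'Sullivan, P., Imai, K., and McCartan, C. (2026). Generalized Sequential Monte Carlo sampling for redistricting simulation. arXiv:2603.22188.

Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.* 23.

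## A Proofs

### A.1 General Particle System Results

**Proof of Theorem 3.1.** For a particle $i$, let $F(i)$ be the conditional $Q$-probability of $A$ given its ancestral path so far. Let $\mathcal E_t$ be the event that the conditions defining $\mathcal E$ hold at all stages before $t$.

Fix $j$. For $t_j\le t\le t_{j+1}$, group the particles at stage $t$ into families according to their ancestor at stage $t_j$. Let $X_t$ be the sum, over nonempty families, of the family average of $F$.

Suppose that $t<t_{j+1}$ and $\mathcal E_{t+1}$ holds. Condition on the history through stage $t$ and on the family of each new particle. A new particle in a family of current size $f$ has any given member as its parent with probability at most $e^{\varepsilon_t}/f$. Since $F$ is a martingale under $Q$, the new particle's expected value of $F$ is at most $e^{\varepsilon_t}$ times the current family average. Families without children contribute nothing, so
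$$\mathbb E[\mathbf 1_{\mathcal E_{t+1}}X_{t+1}]\le e^{\varepsilon_t}\,\mathbb E[\mathbf 1_{\mathcal E_t}X_t].$$

At stage $t_j$ we have $\sum_iF(i)=X_{t_j}$, and at stage $t_{j+1}$ we have $\sum_iF(i)\le NX_{t_{j+1}}$. Each block therefore multiplies the bound on $\mathbb E[\mathbf 1_{\mathcal E_t}\sum_iF(i)]$ by $N$ times the product of its factors $e^{\varepsilon_t}$. The sum $\sum_iF(i)$ starts at no more than $Np$ and ends as the number of particles with path in $A$. ∎

For upper bounds we combine the standard martingale decomposition (Del Moral, 2004) with a truncation as in Chatterjee and Diaconis (2018). Let $\bar g_u$ be the average fitness at stage $u$, and put
$$\Gamma_t(f)=\Big(\prod_{u<t}\bar g_u\Big)\frac1N\sum_if(x_t^{(i)}),$$
with value zero after halting. Its conditional mean given the history through stage $t-1$ is $\Gamma_{t-1}(g_{t-1}Q_{t-1}f)$. Hence
$$\mathbb E\,\Gamma_t(f)=\mathbb E_Q\Big[f(x_t)\prod_{u<t}g_u\Big].\tag{3}$$

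**Lemma A.1 (Sufficient Sample Size).** *Let $\eta_t$ and $\nu_t$ be the stage-$t$ marginals of $Q$ reweighted by $\prod_{u<t}g_u$ and by $\prod_{u\le n}g_u$, respectively. Put $h_t=\nu_t/\eta_t$. For every $K>0$,*
$$\mathrm{err}(N)\le n\sqrt{K/N}+\sum_{t=1}^n\nu_t(h_t>K).$$

*Proof.* Rescale each $g_t$ so that $\eta_t(g_t)=1$. Then $\mathbb E\Gamma_t(f)=\eta_t(f)$, $h_n=g_n$, and $h_t=g_tQ_th_{t+1}$. Thus $U_t=\Gamma_t(h_t)$ is a martingale with $U_0=1$.

Let $\hat\pi$ be the final weighted empirical measure, set to zero after halting. By (2) and (3), for every set $A$ of plans,
$$\pi(A)=\mathbb E[U_n\hat\pi(A)]\le\mathbb E\hat\pi(A)+\mathbb E(U_n-1)^+.$$
Therefore $\mathrm{err}(N)\le\frac12\sum_t\mathbb E|U_t-U_{t-1}|$.

Write $h_t=h'+h''$ with $h'=h_t\mathbf 1\{h_t\le K\}$. The part of the increment due to $h''$ has mean absolute value at most $2\eta_t(h'')=2\nu_t(h_t>K)$. The conditional variance of $\Gamma_t(h')$ is at most $(K/N)\,\Gamma_t(1)$ times its conditional mean. By Cauchy–Schwarz, the part due to $h'$ has mean absolute value at most $\sqrt{(K/N)\,\eta_t(1)\eta_t(h')}\le\sqrt{K/N}$. ∎

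### A.2 Town Maps

A balanced region with $s$ seats contains $s$ towns and $s-1$ intact connectors. A connector between different regions is cut in one of five ways. The *narrow* cut removes $uz$ and has width $\omega=1$. The four *wide* cuts put $z$ with $u$, assign $z'$ and $z''$ freely, and have width $\omega=2$.

Give narrow cuts the sign $+1$ and wide cuts the sign $-1$, and let $S$ be the sum of the signs. A plan at stage $t$ cuts $(3t-S)/2$ edges.

**Lemma A.2 (Reduction to Signs).** *In both configurations, the following hold regardless of the stored trees.*

1. *Under $\pi_t$, the $t$ cuts are independently narrow with probability $1/2$ and of each wide type with probability $1/8$.*
2. *Every proposal is balanced. It selects a uniform intact connector, whose cut is independently narrow with probability $1/3$ and of each wide type with probability $1/6$.*
3. *The optimal kernel undoes a cut with probability proportional to its width, and $w_t\propto1/(3t-S)$. The uniform kernel gives $w_t\propto1/\omega$, where $\omega$ is the width of the newest cut.*
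4. *A move chooses one of the $t$ signs uniformly and flips it with probability $1/3$.*

*Proof.* The only cycles in $G$ are the four-cycles of the connectors, and only wide cuts break them. Thus $\gamma_t(\xi)=4^{\,n-\#\text{wide cuts}}$, which gives part 1.

A spanning tree of a region has exactly three balanced cuts in each intact connector, namely the edges of its path from $u$ to $v$. One is narrow, and the wide types are equally likely. Since $\sum_k(s_k-1)=n-t$, part 2 follows. On the star there is only one multidistrict, so $\varphi$ and the schedule are irrelevant.

Let $\xi^j$ be the plan $\xi$ with cut $j$ undone. Parts 1 and 2 give
$$\gamma_{t-1}(\xi^j)\,M(\xi\mid\xi^j)=\gamma_t(\xi)\,\frac{\omega_j}{3(n-t+1)},$$
which proves part 3 for plans. Formula (1) gives the same weight in every space. Indeed, $\varphi_e/b_e=1/[3(n-t+1)]$, and cut $j$ contributes either $\omega_j$ edges or one link with $\beta_e=\omega_j$.

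A move proposes a replacement cut as in part 2. In all three spaces its Metropolis–Hastings ratio is $\omega_{\rm old}/\omega_{\rm new}$ (O'Sullivan et al., 2026, Appendix A). Narrow therefore becomes wide with probability $\frac23\cdot\frac12$, and wide becomes narrow with probability $\frac13$. ∎

Let $S_t$ be the sum after the moves at stage $t$. Let $\bar S_t=\mathbb E_QS_t$ for the chain started at stage $0$.

**Proposition A.1 (Tracking the Unweighted Chain).** *For each $\zeta\in(0,1/4]$ there is $c>0$ such that, under optimal weights, with probability at least $1-2DN^2\exp\{-cD/(m+1)^2\}$, every final particle satisfies*
$$|S_n-\bar S_n|\le16\zeta n/(m+1).$$

*Proof.* By decreasing $c$, we may assume that $n/(m+1)^2$ exceeds a large constant depending on $\zeta$.

A move at stage $v$ multiplies the conditional mean of $S$ by $1-2/(3v)$. Define
$$\alpha(t,u)=\prod_{v=t+1}^u\Big(1-\frac2{3v}\Big)^m,\qquad \Delta_{t,u}=(S_u-\bar S_u)-\alpha(t,u)(S_t-\bar S_t).$$
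Under $Q$, from any state at stage $t$, the variable $\Delta_{t,u}$ is a sum of $(m+1)(u-t)$ martingale differences, each with conditional range at most $4$. The Azuma–Hoeffding inequality gives
$$Q(|\Delta_{t,u}|>y)\le2\exp\Big\{-\frac{y^2}{8(m+1)(u-t)}\Big\}.\tag{4}$$

Put $\ell=\lfloor\zeta^2n/(32(m+1))\rfloor$ and $t_*=\lceil\zeta n\rceil$, so that $\zeta\ell\ge1$ and $t_*\le2\zeta n$. Divide $[t_*,n]$ into blocks of length $\ell$, allowing the first to be shorter. For a stage $u>t$ in a block starting at $t$, let $\mathcal B_u$ be the event that $u$ is the first stage of the block at which some particle has $|\Delta_{t,u}|>\zeta\ell$.

On $\mathcal B_u$, consider two particles at a stage $v\in(t,u)$ with the same ancestor at stage $t$. Their sums before the moves differ by at most $2\zeta\ell+2\le4\zeta\ell$. Since $3v-S\ge2\zeta n$, their log fitnesses differ by at most $2\ell/n$. Theorem 3.1 with $k=1$, applied conditionally on stage $t$, and (4) yield
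$$\mathbb P(\mathcal B_u)\le2N^2\exp\Big\{\frac{2\ell^2}n-\frac{\zeta^2\ell}{8(m+1)}\Big\}\le2N^2\exp\Big\{-\frac{\zeta^2\ell}{16(m+1)}\Big\}.$$
A union bound over $u$ gives the stated probability.

Suppose that no $\mathcal B_u$ occurs. We have $\alpha(t,n)\le e^{-2m(n-t)/(3n)}$, so adding the contributions of the blocks gives
$$|S_n-\bar S_n|\le2t_*e^{-m/3}+\zeta\Big(\ell+\int_0^ne^{-2my/(3n)}dy\Big)\le\frac{12\zeta n}{m+1}+\frac{4\zeta n}{m+1}.\qquad∎$$

**Proof of Theorem 4.2, parts 1 and 3.** Each new sign has mean $-1/3$, so
$$\bar S_n=-\frac13\sum_{t=1}^n\alpha(t-1,n).$$
Since $\alpha(t-1,n)\ge((t-1)/n)^m$, the sum is at least $n/(m+1)-1$.

For part 1 we may assume $n/(m+1)\ge7$. With $\zeta=1/200$, the event in Proposition A.1 forces $S_n\le-n/[5(m+1)]$ for every particle. By Hoeffding's inequality, this has probability at most $\exp\{-n/[50(m+1)^2]\}$ under $\pi$. Part 1 follows.

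For fixed $m$ and $x\in(0,1)$, we have $\alpha(\lfloor xn\rfloor,n)\to x^{2m/3}$. Hence $\bar S_n/n\to-1/(2m+3)$. Proposition A.1 with arbitrarily small $\zeta$ gives the first claim of part 3. The second is the law of large numbers. ∎

**Proof of Theorem 4.2, part 2.** We apply Lemma A.1. With the normalization in its proof, $g_t\le2$, and $H_t=h_t/g_t$ depends only on $S_t$. Since $\nu_t(S_t=s)=\pi_t(S=s)H_t(s)$, the standard lower bound on binomial probabilities gives
$$h_t\le\frac2{\pi_t(S=S_t)}\le2D\exp(S_t^2/t).\tag{5}$$
For $m=0$ we may take $K=2De^D$. Assume from now on that $m\ge1$.

By the definition of the weights and the reversibility of the moves, the measures $\nu_t$ are the marginals of a backward chain. This chain starts from $\pi$. At each stage it makes $m$ moves and then undoes a cut with probability proportional to its width.

Put $Y=S/t$ and $\mu_t=3/(2m)+1/t$. We claim that, when the backward chain arrives at stage $t$,
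$$\mathbb Ee^{\lambda Y}\le\exp\{|\lambda|\mu_t+4\lambda^2/t\}\quad\text{for all }\lambda\in\mathbb R.\tag{6}$$
This holds at $t=n$, where the signs are independent and uniform. We proceed by downward induction, using Hoeffding's lemma for each update.

After a move, $Y$ has conditional mean $(1-\frac2{3t})Y$ and conditional range at most $4/t$. The coefficient of $\lambda^2$ remains at most $4/t$, because
$$\frac4t\Big(1-\frac2{3t}\Big)^2+\frac2{t^2}\le\frac4t.$$
After $m$ moves, the coefficient of $|\lambda|$ is at most $\mu_t/(1+\frac{2m}{3t})=3/(2m)$.

For $t\ge2$, the cut undone is narrow with probability $(1+Y)/(3-Y)$. The new value of $Y$ has conditional range at most $2/(t-1)$, and its conditional mean exceeds $Y$ by
$$\frac{1-Y^2}{(3-Y)(t-1)}\in\Big[0,\frac1{t-1}\Big].$$
Since $4/t+1/[2(t-1)^2]\le4/(t-1)$, this proves (6) at stage $t-1$.

By (6), $|Y|\le\mu_t+\sqrt{32(\log D)/t}$ except with $\nu_t$-probability $2/D^2$. On this event, (5) is at most
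$$K=2e^3D^{97}\exp\{27D/(m+1)^2\}.$$
Lemma A.1 gives $\mathrm{err}(N)\le3/D$ once $N\ge D^4K$. ∎

**Proof of Theorem 4.1.** The second bound is part 1 of Theorem 4.2 with $m=0$.

Under the uniform kernel, the types of the newest cuts are independent across all particles and stages, and they determine the weights. Given these types, the output's ancestors at the different stages are independent, each chosen in proportion to $1/\omega$. The choices of connectors are independent of the types and the ancestors.

The output therefore has independent cuts, with the four wide types equally likely. Each cut is narrow with probability
$$p_N=\mathbb E\,\frac{2X}{1+X},\qquad NX\sim\mathrm{Binomial}(N,1/3).$$
The function $2x/(1+x)$ equals $1/2$ at $x=1/3$, and its second derivative has absolute value at most $4$. Thus $|p_N-\frac12|\le2\,\mathrm{Var}X=4/(9N)$. The relative entropy of the output with respect to $\pi$ is at most $4n(p_N-\frac12)^2$. Pinsker's inequality gives $\mathrm{err}(N)\le\sqrt D/N$. ∎

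### A.3 Maps with Traps

We use three facts about the uniform spanning tree $T$ of a connected subgraph $H$ of $G$.

- **(T1)** A given subtree with $j$ edges lies in $T$ with probability at least $L^{-j}$. This follows from Wilson's algorithm, by adding the vertices of the subtree in order of distance from a root.
- **(T2)** If $H-e$ is connected, the uniform spanning trees of $H$ and $H-e$ can be coupled to differ by at most one exchange of edges (Feder and Mihail, 1992).
- **(T3)** If a function $f$ of edge sets changes by at most one when an edge is added or removed, then $\mathbb P(|f(T)-\mathbb Ef(T)|>y)\le2e^{-y^2/(8|V|)}$ (Pemantle and Peres, 2014).

Throughout, $c$ and $C$ depend only on $L$ and may change between occurrences. Note that $|V|\le LD$. Put $t_0=\lfloor\theta D\rfloor$, where $\theta\le1/(4L^2)$ is chosen below. We consider stages $t\le2t_0$. We may take $D$ large, since bounded $D$ is covered by increasing the constant in the theorem.

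Let $R$ be the unique multidistrict. Fewer than $D/2$ districts have been removed, so removing another leaves a balanced population. Balanced cuts of a spanning tree $T$ of $R$ therefore correspond to admissible sets that are *pendant*: they are connected in $T$, and exactly one edge of $T$ leaves them.

Let $b(T)$ count the pendant admissible sets, a definition that makes sense for any edge set. Each edge touches at most $C$ admissible sets. Hence $b\le CD$, and changing one edge changes $b$ by at most $C$. Let $\mu(R)$ be the mean of $b$ for a uniform spanning tree of $R$.

**Lemma A.3 (Splitting Probabilities).**

1. *We have $\mu(R)\ge cD$, and a split changes $\mu(R)$ by at most $C$.*
2. *Under $Q$, each admissible set is the next district with probability at most $C_1/D$, where $C_1$ depends only on $L$.*
3. *If a trap has $R\cap\Lambda=\Lambda\setminus(P_1\cup\dots\cup P_{j-1})$, then $P_j$ is the next district with probability at least $c/D$.*

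*Proof.* In the situation of part 3, join a spanning tree of $P_j$ to a spanning tree of $(R\cap\Lambda)\setminus P_j$ by one edge. If $T$ contains this subtree, it has no other edge inside $\Lambda$, so $P_j$ is pendant. By (T1), this has probability at least $L^{-L}$. At least $D/L-2t_0L\ge D/(2L)$ traps lie wholly in $R$, and so $\mu(R)\ge cD$.

Suppose that $P$ is split off. Delete the edges touching $P$ one at a time, keeping only a spanning tree of $P$ and one edge to $R\setminus P$. A uniform spanning tree of the resulting graph is one of $R\setminus P$ together with the kept edges. At most $L^2$ applications of (T2) complete the proof of part 1.

The probability that $P$ is next equals $\mathbb P(P\text{ pendant})/\mu(R)$ in graph space. In the other spaces it equals $\mathbb E[\mathbf 1\{P\text{ pendant}\}/b(T)\mid b(T)\ge1]$. By (T3), $\mathbb P(b(T)<\mu(R)/2)\le2e^{-cD}$. Parts 2 and 3 follow. ∎

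In (1) we now have $\varphi_e=1$, and the sum is over edges or links between $R$ and the districts. Let $W=\sum_e\beta_e$. Let $\kappa$ be the number of components of $G-R$.

**Lemma A.4 (Stability of the Weights).** *We have $\kappa\le W\le L^2t$, and a split changes $W$ by at most $C$.*

*Proof.* Every component of $G-R$ has an edge to $R$, and at most $L^2$ edges leave any district. This settles graph and forest space.

In linking edge space, there are $t$ links, and every component has a link to $R$. Each link has an endpoint of degree at most $L^2$ in $G/\xi$, so $1\le\beta_e\le L^2$. This gives both bounds on $W$.

The old quotient graph is obtained from the new one by identifying two vertices. By Rayleigh's principle, no old edge loses effective resistance in a split. By Foster's theorem, the effective resistances of all edges sum to $t$ before the split and to $t+1$ after it (see Lyons and Peres, 2016). The old edges thus gain at most one unit of resistance in total, so $\sum_e|\Delta\beta_e|\le L^4$ over the old links. At most $L^2$ links leave the sum defining $W$, and one enters. ∎

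**Proof of Theorem 4.3.**

*Part 1. The fitness is close to $\mu(R)/W$.* In graph space, the constants $\mathcal K$ cancel from (2) and do not affect resampling. After dropping them, $w_t=1/W$ and $g_t=\mu(R)/W$.

For the other spaces, fix $\zeta\in(0,1/4]$. Let $\mathcal G_1$ be the event that the stored tree $T_R$ of every particle at stages $1,\dots,2t_0$ satisfies $|b(T_R)-\mu(R)|\le\zeta\mu(R)$. In graph space, let $\mathcal G_1$ be the sure event.

The stored tree differs by at most $L$ edges from a uniform tree on the parent's multidistrict, conditioned on an event of probability at least $1/2$. Lemma A.3 and (T3) give $\mathbb P(\mathcal G_1^c)\le CNDe^{-c\zeta^2D}$. We also have $|b_e-b(T_R)|\le C$ and $a_t\ge1-2e^{-cD}$. For large $D$, on $\mathcal G_1$, it follows in all three spaces that
$$e^{-2\zeta}\le\frac{g_t}{\mu(R)/W}\le e^{2\zeta}\qquad(1\le t\le2t_0).\tag{7}$$

*Part 2. Every particle has $W>t/2$.* Fix $t\in[t_0,2t_0]$, and let $A_t$ be the set of partial plans with $\kappa\le t/2$. To specify such a plan, choose one vertex in each component of $G-R$, the number of districts in each component, and the districts themselves.

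There are at most $(2eLD/t)^{t/2}$ choices for the vertices and $2^t$ for the numbers. Because degrees are bounded, a component containing a given vertex and divided into $j$ districts can be chosen in at most $C^j$ ways. Hence $|A_t|\le(CD/t)^{t/2}$.

Every plan has $\gamma_t(\xi)\le\tau(G)$, so (2) and (3) give $\mathbb E\Gamma_t(w_t\mathbf 1_{A_t})\le|A_t|$. On $\mathcal G_1$ we have $\bar g_0\ge1/2$ and $\bar g_u\ge cD/t$ for $1\le u<t$. Moreover, $w_t\ge1/(L^2t)$. Markov's inequality yields
$$\mathbb P(\mathcal G_1,\ \text{some particle lies in }A_t)\le2L^2tN\,|A_t|\Big(\frac t{cD}\Big)^{t-1}\le CND\Big(\frac{Ct}D\Big)^{t/2}.$$
These constants do not depend on $\zeta$ or $\theta$. Fix $\theta$ so small that the bound is at most $CNDe^{-t}$.

Let $\mathcal G$ be the event that $\mathcal G_1$ holds and that $W>t/2$ for every particle at every stage $t\in[t_0,2t_0]$. By Lemma A.4,
$$\mathbb P(\mathcal G^c)\le CND^2\big(e^{-c\zeta^2D}+e^{-t_0}\big).\tag{8}$$

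*Part 3. The chain $Q$ completes a trap.* Start $Q$ from any state at stage $t_0$. Its sequence of multidistricts is a Markov chain, because each split uses a new tree. We realize its next $t_0$ steps in continuous time.

Give every admissible set an independent rate-one Poisson clock whose rings carry uniform marks in $[0,1]$. When $P$ rings, split it off if the mark is at most $(D/C_1)\,Q(P\text{ is next}\mid R)$. By Lemma A.3 this produces the correct chain, with splits at total rate $D/C_1$. Except with probability $e^{-c\theta D}$, fewer than $t_0$ splits occur by time $C_1\theta/2$.

For a trap initially contained in $R$, consider the clocks of all admissible sets meeting $\Lambda$. With probability at least some $p=p(L,\theta)>0$, their only rings by time $C_1\theta/2$ are one each of $P_1,\dots,P_k$, in order, with marks below $c/C_1$. Unless $t_0$ splits have already occurred, part 3 of Lemma A.3 then ensures that all the $P_j$ become districts.

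Each trap shares an intersecting admissible set with at most $C$ other traps. We can therefore choose $cD$ traps whose events involve disjoint sets of clocks, and so are independent. The $Q$-probability that no trap is complete at stage $2t_0$ is at most
$$(1-p)^{cD}+e^{-c\theta D}\le2e^{-c_1D},$$
where $c_1>0$ depends only on $L$.

*Part 4. Resampling does not prevent this.* Divide $[t_0,2t_0]$ into $J$ blocks of length at most $2t_0/J$. By Lemmas A.3 and A.4, relatives have values of $\mu(R)$ and of $W$ that differ by at most $Ct_0/J$. On $\mathcal G$, both quantities are at least $ct_0$. By (7), the event $\mathcal E$ of Theorem 3.1 then holds with $\varepsilon_t=4\zeta+C/J$.

Choose $\zeta$ and $J$, depending only on $L$, so that $4\zeta+C/J\le c_1/2$. Districts are never altered once drawn. The run can therefore finish only if some particle at stage $2t_0$ contains no completed trap. Applying Theorem 3.1 conditionally on stage $t_0$, we obtain
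$$\mathbb P(\text{the run returns a plan})\le\mathbb P(\mathcal G^c)+2N^{J+1}e^{-c_1D/2}.$$
Together with (8), this proves the first bound.

*Part 5. Exponentially many particles suffice.* At every stage $t\le n$, optimal weights give $\eta_t\propto\gamma_t/w_t$ on the sampling space. There are at most $e^{CD}$ states. Tree counts are at most $2^{|E|}$, so by (1) any two positive values of $\gamma_t/w_t$ have ratio at most $e^{CD}$. Hence $h_t\le1/\eta_t\le e^{CD}$ on the support of $\eta_t$. Lemma A.1 gives the second bound. ∎

**Proof of Corollary 4.1.** Cutting a Hamiltonian path into pieces of $q$ vertices gives a complete balanced plan. It remains to construct a trap in $\Lambda=[-2q,2q]^2\cap\mathbb Z^2$, since the grid contains a number of disjoint translates of $\Lambda$ that is linear in $D$.

Put $r=q-d-1\ge1$. Take the following vertical bars, each with $q$ vertices:

- $\{x\}\times[-q,-1]$ for $|x|\le r$;
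- $\{x\}\times[1,q]$ for $1\le|x|\le r$;
- $\{x\}\times[0,q-1]$ for $|x|=r+1$.

They enclose the segment $[-r,r]\times\{0\}$, whose only exit is upward from the origin. The complement of all the bars in $\Lambda$ is connected, and every bar is adjacent to it. Thus the complement of any subfamily of the bars is connected as well.

Suppose that all the bars are districts of a complete balanced plan. The district containing $(r,0)$ has at least $r+1$ vertices, so it contains $[0,r]\times\{0\}$. The same argument applies to $(-r,0)$. One district therefore contains the whole segment, which has $2(q-d)-1>q+d$ vertices. This contradicts balance. The bars form a trap, and Theorem 4.3 applies with $L$ depending only on $q$. ∎
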